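# Monotone Control of Random Walks and Queues with Long Steps: Two Actions Versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Serfozo proved that a controlled random walk on the nonnegative integers with steps $-1,0,1$, ordered actions and a convex increasing holding cost has a monotone optimal policy. We determine how far this extends to longer steps when the actions are stochastically ordered. With two actions it holds for arbitrary integer steps, under polynomial growth and moment conditions. A threshold policy is then optimal for infinite horizon discounted cost, and also for average cost if the faster action has negative drift. The finite horizon version is false. With three actions, the discounted theorem fails once a step of length two is allowed in either direction. With linear holding cost and steps in $\{-2,-1,0,1\}$, discounted and average optimal policies can be forced to alternate between two actions arbitrarily often. With steps of length at most $K$, every monotone policy can have average cost at least a constant times $\sqrt K$ times the optimum.

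**Key Words:** Random walk, batch queue, monotone policy, Wiener–Hopf factorization, Whittle index.

## 1. Introduction

Suppose a queue can be run in several modes, each with its own operating cost, and suppose the modes can be ranked by how fast they reduce the queue. Holding costs are convex and increasing. If customers arrive and leave one at a time, Serfozo (1978) shows that it is optimal to use faster modes as the queue grows. We ask whether this remains true when customers arrive or leave in groups. The answer depends on whether there are two modes or more than two.

In Sections 3 and 4 we treat a random walk with two actions. We keep Serfozo's monotonicity and convexity conditions on the costs, and we allow any two stochastically ordered step distributions with enough moments. A threshold policy is still optimal. Serfozo's proof shows, by induction on the horizon, that the minimal cost is convex and the decision rules are monotone. Both statements fail for long steps. We instead compare stationary threshold policies, using a minimum principle and the Wiener–Hopf factorization.

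In Section 5 we show that there is no such theorem for three actions. For steps in $\{-\ell,\dots,r\}$ with $\ell,r\ge1$, the discounted theorem holds for $m\ge2$ ordered actions exactly when $m=2$ or $\ell=r=1$. We also show that monotone policies need not come within any constant factor of the minimal average cost. Section 6 translates these results to queues in continuous time.

The inductive method for unit steps is developed in [8] and [12] and surveyed in [6]. The closest positive results we know for longer steps require a special form of the steps or of the control. They cover (1) a batch server that is dispatched or kept idle [1], (2) queues that move down by only one unit at a time [3], [14], and (3) controls that add a deterministic shift or drift to a fixed process [7], [10]. Irregular optimal policies are known for minimizing a ruin probability [4], but they depend on the actions being unordered, since a dominating action would always be best there.

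Our two-action proof follows a scheme of Niño-Mora (2001), which derives the optimality of thresholds from positive marginal work and a monotone index. What is new is that both properties hold for general ordered steps. Wiener–Hopf methods were applied to walks with two regimes by Kemperman (1974).

## 2. Preliminaries

The walk moves on $\{0,1,\dots\}$. At location $i$ the following takes place.

(a) An action $a\in\{1,\dots,m\}$ is chosen.

(b) A cost $h_a(i)$ is paid.

(c) The walk moves to $(i+\xi_a)^+$, where $\xi_a$ is an independent draw from a distribution on $\mathbb Z$ that depends only on $a$.

We assume throughout that the costs are bounded below and that, for some integer $k\ge1$,

$$h_a(i)=O(i^k)\quad\text{and}\quad E(\xi_a^+)^k<\infty\qquad\text{for each }a. \tag{2.1}$$

A policy is a map $f$ from locations to actions. Its discounted cost, for $0<\alpha<1$, and its average cost are

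$$V_f(i)=E_i\sum_{n\ge0}\alpha^n h_{f(X_n)}(X_n),\qquad 
\varphi_f(i)=\limsup_{n\to\infty}\frac1nE_i\sum_{t<n}h_{f(X_t)}(X_t).$$

A policy is optimal for either criterion if it minimizes that cost for every $i$. The words increasing and decreasing are used in the weak sense, and $u'(i)=u(i+1)-u(i)$.

For a function $u$ on $\mathbb Z$, put $P_au(i)=Eu(i+\xi_a)$. Value functions are always extended to $\mathbb Z$ by $u(i)=u(0)$ for $i<0$. With this convention $P_a$ accounts for the boundary at zero. Let $\mathcal C$ be the class of functions on $\mathbb Z$ bounded in absolute value by a multiple of $(1+i^+)^k$.

By (2.1) and Minkowski's inequality, $E_i(1+X_n)^k=O((1+i+n)^k)$ however the actions are chosen. The following standard facts therefore follow by iteration.

**Optimality Equations.** The cost $V_f$ is the unique solution in $\mathcal C$, extended as above, of $u(i)=h_{f(i)}(i)+\alpha P_{f(i)}u(i)$ for $i\ge0$. The minimal discounted cost $V$, over all history dependent rules, is the unique such solution of

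$$V(i)=\min_a\{h_a(i)+\alpha P_aV(i)\},\qquad i\ge0 .$$

A policy is discounted optimal if and only if it attains this minimum at every $i$.

We need two further tools.

**Proposition 2.1.** Let $A\subset\{0,1,\dots\}$, and assign an action $a(i)$ to each $i\in A$. Suppose $u\in\mathcal C$ satisfies $u(i)\ge\alpha P_{a(i)}u(i)$ on $A$, and $u\ge0$ on $\mathbb Z\setminus A$. Then $u\ge0$ on $\mathbb Z$.

**Proof.** Start at $i\in A$ and run the walk with these actions, without reflection, until it leaves $A$ or has made $n$ steps. Iterating the inequality gives $u(i)\ge-C\alpha^n(1+i+n)^k$ for a constant $C$. Let $n\to\infty$. ∎

Let $S_n$ be the sum of $n$ independent copies of $\xi_2$. Define the ladder times

$$\tau=\inf\{n\ge1:S_n<0\},\qquad \rho=\inf\{n\ge1:S_n\ge0\},$$

and, for bounded $u$, put

$$Lu(i)=E[\alpha^\tau u(i+S_\tau);\tau<\infty],\qquad Uu(i)=E[\alpha^\rho u(i+S_\rho);\rho<\infty].$$

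Both operators have nonnegative weights of total mass at most $\alpha$. The value $Lu(i)$ involves only points below $i$, and $Uu(i)$ only points at or above $i$. Being convolutions, $L$, $U$ and the $P_a$ commute with one another and with differences.

**Proposition 2.2** (Wiener–Hopf factorization [2, Section XVIII.3]). On bounded functions,

$$1-\alpha P_2=(1-U)(1-L).$$

## 3. Monotone Discounted Optimal Policies for Two Actions

We shall use the following conditions.

(i) $P(\xi_a\ge j)$ is decreasing in $a$ for each $j$.

(ii) $h_a'(i)$ is nonnegative and decreasing in $a$ for each $i\ge 0$.

(iii) $h_1'(i)\le h_m'(i+1)$ for each $i\ge0$.

Conditions (ii) and (iii) are those of [12, Theorem 3.1], written for costs instead of rewards. They make each $h_a$ convex and increasing. They hold when $h_a(i)=h(i)+c_a$ with $h$ convex and increasing. For unit steps, (i) is Serfozo's ordering of the upward and downward probabilities. When $m=2$, it gives

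$$P_1u\ge P_2u\qquad\text{for every increasing }u\in\mathcal C. \tag{3.1}$$

**Theorem 3.1.** Suppose $m=2$ and (i)–(iii) hold. Then for each $\alpha\in(0,1)$ there is an increasing $\alpha$-discounted optimal policy.

More precisely, there are numbers $\lambda_0\le\lambda_1\le\cdots$ with the following property. If a surcharge $\lambda\in\mathbb R$ is added to the cost of action 2, then action 2 is optimal at $i$ exactly when $\lambda\le\lambda_i$, and action 1 is optimal at $i$ exactly when $\lambda\ge\lambda_i$.

The second assertion says that the walk is indexable in the sense of Whittle (1988), with an increasing index. Unlike the result for unit steps [12, Proposition 3.3], the theorem has no finite horizon version.

**Example 3.2.** Let $\xi_1$ be uniform on $\{-1,2\}$ and $\xi_2$ uniform on $\{-3,1\}$. Let $h_1(i)=i$ and $h_2(i)=i+7/8$. Then (i)–(iii) hold. Without discounting or terminal cost, the minimal one-period cost is $i$. The minimal two-period costs at $i=0,1,2,3$ are $1,\ 5/2,\ 35/8,\ 47/8$. With three periods remaining, the cost of starting with action 1 minus that of starting with action 2 is

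$$\tfrac12\left(\tfrac{35}8-\tfrac52\right)-\tfrac78=\tfrac1{16}\quad\text{at }i=0,\qquad 
\tfrac12\left(\tfrac{47}8-\tfrac{35}8\right)-\tfrac78=-\tfrac18\quad\text{at }i=1 .$$

So action 2 must be used at 0 and action 1 at 1. The strict inequalities persist for $\alpha$ near 1.

To prove Theorem 3.1, let $f_s$ be the policy that uses action 1 below $s$ and action 2 elsewhere. Let $I_s(i)$ be the expected discounted number of uses of action 1 under $f_s$, extended to $\mathbb Z$ as a value function. The corresponding number for action 2 is $W_s=(1-\alpha)^{-1}-I_s$. Define

$$M_s(i)=1+\alpha(P_2-P_1)W_s(i)=1+\alpha(P_1-P_2)I_s(i).$$

This is the marginal work: the change in the total discounted use of action 2 when the first action is changed from 1 to 2.

**Proposition 3.3.** If $m=2$ and (i) holds, then for each integer $s\ge0$ the function $W_s$ is increasing, and $M_s(i)>0$ for all $i\ge0$.

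**Proof.** The case $s=0$ is immediate, since $I_0=0$. Fix $s\ge1$ and omit the subscript. We have

$$I=1+\alpha P_1I\ \text{ on }[0,s-1],\qquad I=\alpha P_2I\ \text{ on }[s,\infty). \tag{3.2}$$

*Step 1: $I$ is decreasing.* Let $G=-I'$, which vanishes on the negative integers. Differencing (3.2) gives

$$G(i)=\begin{cases}\alpha P_1G(i),&0\le i\le s-2,\\ \alpha P_1G(i)+M(s),&i=s-1,\\ \alpha P_2G(i),&i\ge s.\end{cases} \tag{3.3}$$

Suppose $M(s)\le0$. Proposition 2.1, applied to $-G$, shows that $I$ is increasing. Then (3.1) gives $M(s)\ge1$, a contradiction. Hence $M(s)>0$, and Proposition 2.1 gives $G\ge0$. Thus $I$ is decreasing and $W$ is increasing.

*Step 2: $J=(1-L)I$ is decreasing.* From $i\ge s$, the policy uses action 2 at least until the walk first falls below $i$. Hence $I(i)=LI(i)$, and

$$J(i)=0\qquad\text{for } i\ge s. \tag{3.4}$$

Let $Y=-J'=(1-L)G$. It vanishes for $i\ge s$ by (3.4). It vanishes for $i<0$ because $G$ does.

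Now put $F=(1-\alpha P_1)G$ on $\mathbb Z$. For $i<0$ we have $F(i)=-\alpha P_1G(i)\le0$. By (3.3), $F=0$ on $[0,s-2]$ and $F(s-1)=M(s)>0$. In particular $LF(i)\le0$ for $i\le s-1$. Since the operators commute,

$$(1-\alpha P_1)Y(i)=F(i)-LF(i)\ge F(i)\ge0,\qquad 0\le i\le s-1 .$$

Proposition 2.1 gives $Y\ge0$, and the last display then gives $Y(s-1)>0$. So $J$ is decreasing, and $J(i)>0$ for $i<s$.

*Step 3: locations below $s$.* For $0\le i<s$, (3.2), Proposition 2.2 and Step 2 give

$$M(i)=(1-\alpha P_2)I(i)=(1-U)J(i)\ge(1-\alpha)J(i)>0 .$$

*Step 4: locations at or above $s$.* Let $Z=(1-\alpha P_1)I$ on $\mathbb Z$. By (3.2), $Z=1$ on $[0,s-1]$, and $M(i)=1-Z(i)$ for $i\ge s$. Also $Z'=-F\ge0$ on the negative integers. Hence $Z(i)\le1$ for all $i<s$. For $i\ge s$, (3.4) and $J\ge0$ give

$$Z(i)-LZ(i)=(1-\alpha P_1)J(i)=-\alpha P_1J(i)\le0 .$$

Induction on $i$ now shows that $Z(i)\le LZ(i)\le\alpha$ for $i\ge s$. Thus $M(i)\ge1-\alpha$ there. ∎

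**Proof of Theorem 3.1.** Let $V_s^\lambda=V_s^0+\lambda W_s$ be the cost of $f_s$ under the surcharge $\lambda$. For $i\ge0$ put

$$\Delta_s^\lambda(i)=h_1(i)-h_2(i)-\lambda+\alpha(P_1-P_2)V_s^\lambda(i).$$

This is affine in $\lambda$ with slope $-M_s(i)<0$. Define $\lambda_s$ by $\Delta_s^{\lambda_s}(s)=0$. At this surcharge the cost of $f_s$ also satisfies the equations for $f_{s+1}$. Therefore

$$V_s^{\lambda_s}=V_{s+1}^{\lambda_s}\quad\text{and}\quad\Delta_s^{\lambda_s}=\Delta_{s+1}^{\lambda_s}. \tag{3.5}$$

We first show by induction that the $\lambda_s$ increase. Assume $\lambda_0\le\dots\le\lambda_s$, and write $v=V_s^{\lambda_s}$. By (3.5),

$$v=V_0^{\lambda_0}+\sum_{t=1}^s(\lambda_t-\lambda_{t-1})W_t .$$

The first term is increasing in the location, because $h_2$ is increasing and two walks driven by the same steps keep their order. So $v$ is increasing by Proposition 3.3.

By (3.5), $v$ satisfies the equation for action 1 on $[0,s]$ and the equation for action 2 on $[s,\infty)$. Hence

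$$v'=h_1'+\alpha P_1v'\ \text{ on }[0,s-1],\qquad v'=h_2'+\alpha P_2v'\ \text{ on }[s,\infty).$$

Put $w(i)=v'(i)-v'(i-1)$ and $\sigma=\alpha(P_1-P_2)v'(s)$. Then $w(i)=0$ for $i<0$, and $w(0)=v'(0)\ge0$. For $i\ge1$,

$$w(i)=\begin{cases}h_1'(i)-h_1'(i-1)+\alpha P_1w(i),&i<s,\\ h_2'(s)-h_1'(s-1)+\alpha P_1w(s)-\sigma,&i=s,\\ h_2'(i)-h_2'(i-1)+\alpha P_2w(i),&i>s.\end{cases}$$

The cost differences in all three lines are nonnegative by (ii) and (iii). If $\sigma<0$, Proposition 2.1 gives $w\ge0$. Then $v'$ is increasing on $\mathbb Z$, and (3.1) gives $\sigma\ge0$, a contradiction. Hence $\sigma\ge0$, and

$$\Delta_{s+1}^{\lambda_s}(s+1)=\Delta_s^{\lambda_s}(s+1)-\Delta_s^{\lambda_s}(s)=h_1'(s)-h_2'(s)+\sigma\ge0 .$$

Since $\Delta_{s+1}^\lambda(s+1)$ is strictly decreasing in $\lambda$, its zero satisfies $\lambda_{s+1}\ge\lambda_s$. This completes the induction.

Now set $\lambda_{-1}=-\infty$, and define $\Delta^\lambda=\Delta_s^\lambda$ for $\lambda_{s-1}\le\lambda\le\lambda_s$. By (3.5) the definitions agree at the endpoints. For each $i$, the function $\lambda\mapsto\Delta^\lambda(i)$ is continuous, strictly decreasing and zero at $\lambda_i$. Thus, when $\lambda_{s-1}\le\lambda\le\lambda_s$, we have $\Delta^\lambda(i)\le0$ for $i<s$ and $\Delta^\lambda(i)\ge0$ for $i\ge s$. This says that $V_s^\lambda$ solves the optimality equation. So $\Delta^\lambda$ is the difference between the two terms minimized in that equation.

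It remains to consider $\lambda\ge\lambda_\infty=\lim\lambda_s$ when the limit is finite. The minimal cost is Lipschitz in $\lambda$, uniformly in $i$. By continuity, action 1 is optimal everywhere at $\lambda_\infty$. Always using action 1 stays optimal for larger $\lambda$, since its cost does not change and no other cost decreases. In this range the difference between the two terms has slope $-1$.

That difference is therefore strictly decreasing on all of $\mathbb R$ and vanishes at $\lambda_i$. This proves the second assertion, and $\lambda=0$ gives the first. ∎

## 4. Monotone Average Optimal Policies for Two Actions

The threshold structure passes to the limit as $\alpha\to1$. The argument is the vanishing discount method of Sennott (1989).

**Theorem 4.1.** Suppose $m=2$, (i)–(iii) hold, $E\xi_2<0$, and $E(\xi_2^+)^{k+1}<\infty$. Then there is an increasing average optimal policy.

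**Proof.** After adding a constant, we may take the costs to be nonnegative. Let $H(i)$ be the expected total cost of reaching 0 from $i$ using only action 2. By Fatou's lemma and the moment condition,

$$\limsup_{i\to\infty}\,i^{-k}E\left[((i+\xi_2)^+)^{k+1}-i^{k+1}\right]\le(k+1)E\xi_2<0 .$$

So outside a finite set, a multiple of $i^{k+1}$ has expected decrease at least $h_2(i)+1$ per step. From that set the walk reaches 0 within a bounded number of steps with probability bounded away from zero. It therefore visits the set a finite expected number of times before reaching 0. It follows that $H(i)<\infty$.

Write $V_\alpha$ for the minimal discounted cost. It is increasing by value iteration, since each $P_a$, and the minimum, preserve increasing functions. Using action 2 until the walk reaches 0 shows that $u_\alpha=V_\alpha-V_\alpha(0)$ satisfies $0\le u_\alpha\le H$.

Choose $\alpha_n\to1$ along which $u_{\alpha_n}\to u$ pointwise, $(1-\alpha_n)V_{\alpha_n}(0)\to g\in[0,\infty]$, and the increasing optimal policies of Theorem 3.1 converge pointwise to a policy $f$. Then $f$ is increasing. For any policy $\tilde f$, the Abelian inequality for nonnegative sequences gives

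$$g\le\limsup_{\alpha\to1}(1-\alpha)V_{\tilde f}(i)\le\varphi_{\tilde f}(i).$$

If $g=\infty$, every policy is optimal. Otherwise Fatou's lemma, applied to the optimality equation, yields

$$g+u(i)\ge h_{f(i)}(i)+P_{f(i)}u(i).$$

Iterating this and using $u\ge0$ gives $\varphi_f(i)\le g$. ∎

## 5. Random Walks with Three or More Actions

In this section $\alpha=1$ stands for the average cost criterion. We call the costs *linear* if $h_a(i)=i+c_a$ with $c_a\ge0$. Linear costs satisfy (ii) and (iii).

**Theorem 5.1.** Let $n\ge2$.

(a) For each $\alpha\in(0,1]$ there is a walk with three actions satisfying (i), linear costs, and steps in $\{-2,-1,0,1\}$, such that every optimal policy has

$$(f(1),f(2),\dots,f(2n))=(3,2,3,2,\dots,3,2).$$

(b) Let $m\ge3$, and let $\psi:\{1,\dots,n\}\to\{2,\dots,m\}$ be arbitrary. There is a walk with $m$ actions satisfying (i), linear costs, and steps in $\{-n,\dots,1\}$, such that every average optimal policy equals $\psi$ on $\{1,\dots,n\}$.

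In both parts the probability of the step $+1$ is positive and is the same for all actions.

**Corollary 5.2.** Fix $\alpha\in(0,1)$, $m\ge2$ and $\ell,r\ge1$. The following are equivalent.

(1) Every walk with $m$ actions and steps in $\{-\ell,\dots,r\}$ that satisfies (2.1) and (i)–(iii) has an increasing $\alpha$-discounted optimal policy.

(2) Either $m=2$ or $\ell=r=1$.

One might still hope that monotone policies are nearly optimal. The next result rules out any constant factor guarantee.

**Theorem 5.3.** Let $K=R^2$, where $R\ge2$ is an integer. There are a walk with three actions satisfying (i), linear costs and steps in $\{-K,-1,0,1,K\}$, and a policy $f^*$ with $0<\varphi_{f^*}(0)<\infty$, such that

$$\varphi_f(0)\ge\frac{\sqrt K}{32}\,\varphi_{f^*}(0)\qquad\text{for every monotone policy }f .$$

We do not know whether $\sqrt K$ is the largest possible order. Our average cost examples all use downward steps longer than one, in keeping with the positive results of Stidham and Weber (1989).

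The idea behind Theorem 5.1 is as follows. Two actions, idling and serving a batch, make the marginal cost of a customer oscillate with the location. A further action, close to the second, is worth its price only at the peaks.

To make this precise, fix $\alpha\in(0,1]$ and integers $K,n\ge2$. Put

$$b=\frac2{2-\alpha},\qquad\gamma=\frac\alpha{2-\alpha},\qquad c=\gamma+\dots+\gamma^n .$$

Let $D(i)=0$ for $i<0$. For $i\ge0$ let

$$D(i)=b(1+\gamma+\dots+\gamma^{t(i)}),\qquad 
t(i)=\begin{cases}i/K+n,&K\text{ divides }i,\\ \lfloor i/K\rfloor,&\text{otherwise.}\end{cases} \tag{5.1}$$

Call a walk with linear costs and steps in $\{-K,\dots,1\}$ an *$\eta$-perturbation* if it has the following properties.

- Every action makes the step $+1$ with the same probability $p\le\eta$, where $p>0$ if $\alpha=1$.
- Action 1 otherwise makes the step 0, and $c_1=0$.
- For $a\ge2$, we have $|c_a-c|\le\eta$, and the law of $\xi_a$ is within $\eta$ in total variation of the uniform law on $\{-K,0\}$.

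**Proposition 5.4.** Given $N$ and $\varepsilon>0$, the following holds for all sufficiently small $\eta$. For each $\eta$-perturbation there is a function $v$, zero on the nonpositive integers, such that:

(1) $|v'(i)-D(i)|<\varepsilon$ for $i\le N$;

(2) at each $i\in\{1,\dots,N\}$, every optimal policy uses an action $a\ge2$ that minimizes $Q_a(i)=c_a+\alpha P_av(i)$.

**Proof.** For any discount factor $\beta<1$, the minimal cost $V_\beta$ is nonnegative and increasing. For small $\eta$, action 2 has bounded steps with mean at most $-1/2$. The time it needs to take the walk from $i+1$ to a lower location thus has a uniformly bounded second moment. Using action 2 until that time gives

$$0\le V_\beta'(i)\le C(i+1),$$

where $C$ depends on neither $\beta$ nor the perturbation. Using action 1 in the optimality equation at 0 gives $(1-\beta)V_\beta(0)\le C\eta$.

If $\alpha<1$, let $v=V_\alpha-V_\alpha(0)$ and $g=(1-\alpha)V_\alpha(0)$. If $\alpha=1$, take subsequential limits of these quantities as $\beta\to1$. In both cases, for $i\ge0$,

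$$g+v(i)=i+\min_aQ_a(i),\qquad 0\le v'(i)\le C(i+1),\qquad 0\le g\le C\eta. \tag{5.2}$$

We claim that an optimal policy $f$ attains the minimum in (5.2) at every $i$. For $\alpha<1$ this was stated in Section 2. Let $\alpha=1$. Since $v\ge0$, a policy attaining the minimum has average cost at most $g$, and hence so does $f$. The time averages of the distributions of $X_t$ under $f$ are therefore tight. A limit point $\pi$ is invariant and satisfies

$$\sum_i\pi(i)(i+c_{f(i)})\le g .$$

We also have $\sum_i\pi(i)(P_{f(i)}v(i)-v(i))=0$. Indeed, this holds by invariance for each truncation $\min(v,T)$. We may let $T\to\infty$, because the increments are $O(i+1)$ and $\pi$ has a finite mean. Consequently

$$\sum_i\pi(i)\Big(Q_{f(i)}(i)-\min_aQ_a(i)\Big)\le0 .$$

For small $\eta$, the mean of $\pi$ is at most $g<1$, so $\pi(0)>0$. Since $p>0$, every $\pi(i)$ is positive. The claim follows.

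Now take any sequence of perturbations with $\eta\to0$. By (5.2), the functions $v$ have pointwise limit points, and each limit point satisfies

$$v(i)=i+\min\Big\{\alpha v(i),\ c+\frac\alpha2\big(v(i)+v(i-K)\big)\Big\},\qquad i\ge1. \tag{5.3}$$

Given $v(i-K)$, this equation has exactly one solution $v(i)$. This is so even when $\alpha=1$, because $i>0$.

Consider the function defined by $v(i)=b(i+c)+\gamma v(i-K)$ for $i\ge1$ and $v(i)=0$ for $i\le0$. It has $v'(0)=b(1+c)$, and $v'(i)=b+\gamma v'(i-K)$ for $i\ge1$. Hence $v'=D$. For $i\ge1$, the interval $[i-K,i-1]$ contains a nonnegative multiple of $K$, so

$$\frac\alpha2\big(v(i)-v(i-K)\big)-c\ge\frac\alpha2D(0)-c=\gamma^{n+1}>0 .$$

This function therefore solves (5.3), with the second term strictly smaller than the first. It is thus the only limit point. Assertion (1) follows, as does the exclusion of action 1 in (2). ∎

**Proof of Theorem 5.1.** In both parts, every action makes the step $+1$ with probability $p$. Action 1 makes no downward step and has $c_1=0$. Any probability not assigned below goes to the step 0.

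(a) Take $K=2$. By (5.1), we can fix $\kappa$ with $D(2n-1)<\kappa<D(0)$. Actions 2 and 3 both make the step $-2$ with probability $1/2$. Action 3 also makes the step $-1$ with probability $\delta$. Then (i) holds. Let $c_2=c$ and $c_3=c+\alpha\delta\kappa$, so that

$$Q_2(i)-Q_3(i)=\alpha\delta\,\big(v'(i-1)-\kappa\big).$$

For $1\le i\le2n$, we have $D(i-1)>\kappa$ when $i$ is odd and $D(i-1)<\kappa$ when $i$ is even. Proposition 5.4 gives the assertion for small positive $p$ and $\delta$.

(b) Take $\alpha=1$ and $K=n$. Then $D(0)=2n+2$ and $D(1)=\dots=D(n-1)=2$. Each action $a\ge2$ puts probability $1/2$ on the step $-n$. In addition, for each $j=1,\dots,n$, it puts probability $\delta\min\{a,\psi(j)\}$ on $-j$, and probability $\delta(m-\min\{a,\psi(j)\})$ on $-(j-1)$. Let $c_a=c+2n\delta(a-2)$.

For $a\ge3$, passing from action $a-1$ to action $a$ moves probability $\delta$ from $-(j-1)$ to $-j$, for each $j$ with $\psi(j)\ge a$. Hence (i) holds, and

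$$Q_{a-1}(i)-Q_a(i)=\delta\Big(\sum_{j:\,\psi(j)\ge a}v'(i-j)-2n\Big).$$

Let $1\le i\le n$. With $D$ in place of $v'$, the sum is at least $2n+2$ if $\psi(i)\ge a$, and at most $2n-2$ otherwise. So for small positive $p$ and $\delta$, the only minimizer among the actions $a\ge2$ is $\psi(i)$. Proposition 5.4 completes the proof. ∎

**Proof of Corollary 5.2.** The case $m=2$ is Theorem 3.1. For $\ell=r=1$, Theorem 3.1 of [12] gives an increasing optimal policy under (i)–(iii) and the extra condition $P(\xi_1=1)+P(\xi_m=-1)\le1$. That condition can always be arranged. Replace $P_a$ by $(1+P_a)/2$, $\alpha$ by $2\alpha/(1+\alpha)$, and $h_a$ by $h_a/(1+\alpha)$. This leaves the cost of every policy unchanged.

For the converse it suffices to take $m=3$, since the last action may be duplicated. If $\ell\ge2$, use Theorem 5.1(a).

If $r\ge2$, start from that construction with $p=0$, which Proposition 5.4 permits when $\alpha<1$. Regard it as a walk on $\mathbb Z$ without reflection, with location $j$ and holding cost $j^+$. Its minimal cost is zero for $j\le0$, so its optimal actions at $j\ge1$ are unchanged.

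In the coordinate $i=2n-j\ge0$, the steps $\tilde\xi_a=-\xi_a$ lie in $\{0,1,2\}$, and the costs are $(2n-i)^++c_a$. Add to these costs the quantity

$$i-2n-\alpha E\tilde\xi_a/(1-\alpha).$$

By telescoping, this adds $(i-2n)/(1-\alpha)$ to the discounted cost of every policy. The new costs have the form $(i-2n)^++\tilde c_a$, so (ii) and (iii) hold. Reversing the labels of the actions gives (i). Every optimal policy alternates between two actions on $\{0,\dots,2n-1\}$, so none is increasing. ∎

**Proof of Theorem 5.3.** Every action makes the step $+1$ with probability $pR$ and the step $+K$ with probability $p$, where $p>0$ will be small. The other data are as follows, with the remaining probability on the step 0.

| Action | $P(\xi_a=-K)$ | $P(\xi_a=-1)$ | $c_a$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $0$ |
| 2 | $1/(2K)$ | $0$ | $K$ |
| 3 | $1/(2K)$ | $1/2$ | $KR$ |

Condition (i) holds. If $f(0)\ne1$, every period costs at least 1, so $\varphi_f(0)\ge1$.

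Suppose $f(0)=1$, and let $B_f(i)$ be the expected cost incurred from $i$ until the walk reaches 0. A stay at 0 costs nothing and has mean length $t_0=1/(p(R+1))$. The excursion that follows has mean cost $t_0x_f$, where

$$x_f=p\,\big(RB_f(1)+B_f(K)\big).$$

Its mean length is at most its mean cost. When $x_f<\infty$, the renewal reward theorem therefore gives

$$\frac{x_f}{1+x_f}\le\varphi_f(0)\le x_f. \tag{5.4}$$

When $x_f=\infty$ we have $\varphi_f(0)\ge1$, since either the average cost is infinite or the fraction of time at 0 tends to zero.

Let $f^*(0)=1$, $f^*(1)=3$, and $f^*(i)=2$ for $i\ge2$. From 1 or $K$, the probability of an upward step before reaching 0 is $O(p)$. The expected cost after such a step is bounded uniformly for small $p$, by the drift argument in the proof of Theorem 4.1. Hence, as $p\to0$,

$$B_{f^*}(1)\le2(1+KR)+O(p),\qquad B_{f^*}(K)\le4K^2+O(p).$$

By (5.4), $0<\varphi_{f^*}(0)\le8pK^2$ for small $p$.

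Now let $f$ be monotone with $f(0)=1$. Take $p$ small enough that $t_0\ge K^2$. There are three cases.

- If $f(1)=1$, the mean stay at 1 is $t_0$, so $B_f(1)\ge K^2$.
- If $f(1)=2$, the mean stay at 1 is at least $K$, at a cost of at least $K$ per period. Again $B_f(1)\ge K^2$.
- If $f(1)=3$, then $f(i)=3$ for all $i\ge1$. Starting from $K$, with probability at least $1/2$ none of the first $K$ steps equals $-K$. The walk then spends at least $K$ periods away from 0, so $B_f(K)\ge K^2R/2$.

In every case $x_f\ge pK^2R/2$, and this lower bound is less than 1. By (5.4) and the two cases in which $\varphi_f(0)\ge1$, every monotone policy satisfies

$$\varphi_f(0)\ge\frac{pK^2R}4\ge\frac R{32}\,\varphi_{f^*}(0).\qquad∎$$

## 6. Controlled Queues with Group Arrivals and Departures

Consider a queue in continuous time whose mode may be changed at any moment without charge. In mode $a$, groups of $j\ge1$ customers arrive at rate $\nu_a(j)$. Services that remove $j$ customers, or all those present if there are fewer, occur at rate $\nu_a(-j)$. The total rates are finite. Cost accrues at rate $h_a(i)$ when $i$ customers are present.

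**Theorem 6.1.** Suppose there are two modes, the costs satisfy (ii) and (iii) and are $O(i^k)$, and $\sum_{j\ge1}j^k\nu_a(j)<\infty$ for each $a$. Suppose also that, for every $n\ge1$,

$$\sum_{j\ge n}\nu_1(j)\ge\sum_{j\ge n}\nu_2(j)\quad\text{and}\quad\sum_{j\ge n}\nu_1(-j)\le\sum_{j\ge n}\nu_2(-j). \tag{6.1}$$

Then for each discount rate $\theta>0$ there is an increasing optimal policy. If in addition $\sum_j j\nu_2(j)<0$ and $\sum_{j\ge1}j^{k+1}\nu_2(j)<\infty$, there is an increasing average optimal policy.

**Proof.** We use uniformization [8], [13]. Let $\Lambda$ exceed both total rates. Define a walk by $P(\xi_a=j)=\nu_a(j)/\Lambda$ for $j\ne0$, with the remaining probability at 0, and give it the costs $h_a$. Under each policy, the queue and the walk have the same average cost. The discounted cost of the queue is $(\theta+\Lambda)^{-1}$ times that of the walk with $\alpha=\Lambda/(\theta+\Lambda)$. Condition (6.1) is (i), so Theorems 3.1 and 4.1 apply. ∎

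**Example.** Customers arrive singly in a Poisson stream, and the holding cost is linear. An exponential server works at a fixed rate, and can be set to take up to two customers or, at a higher cost, up to five. By Theorem 6.1, it is discounted optimal to use the larger capacity exactly when the queue is at or above some threshold, which may be infinite.

Now suppose instead that the choices are to do nothing, to run a server that takes customers in pairs, or to run that server together with one that takes them singly. Each mode adds service to the one before it. Reading the probabilities in Theorem 5.1(a) as rates, we obtain queues of this kind in which the single-customer server must be on at queue lengths $1,3,\dots,2n-1$ and off at $2,4,\dots,2n$, with $n$ as large as we please.
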